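# Beyond Contraction Matching: Sharp Evaluation Counts for Guidance onto a Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) at scale $g>1$ compresses discriminative directions to width $\varepsilon^g$ at noise floor $\varepsilon$. On centered, ordered, commuting Gaussian pairs, fitted CFG reproduces this width with a relative error independent of the horizon $L=\log(1/\varepsilon)$. We determine the cost of reproducing the guided law, to fixed total-variation error, when its location must also be computed. Our model has exact denoisers, fixed dimension and guidance, and a class supported on a known subspace. Its densities are Gaussians multiplied by $C^{\beta+1}$ functions bounded above and below, with $\beta\ge1$.

On its best mesh, fitted CFG needs $\Theta(\log L)$ steps for $g<2$, $\Theta(L^2)$ for $g=2$ and $\Theta(\varepsilon^{2-g})$ for $g>2$. One off-center Gaussian pair forces these rates. The optimal count over all randomized, adaptive samplers is $O(1)$ for $g<\beta+2$, $\Theta(L\log L)$ for $g=\beta+2$ and $\Theta(L^2)$ for $g>\beta+2$. Below this threshold, a recentered fitted step reaches every floor at fixed cost. At and above it, no sampler with bounded cost per unit log-noise has horizon-independent accuracy.

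## 1 Introduction

Classifier-free guidance [6] strengthens contraction along directions that the condition fixes and the marginal leaves free. Fitted CFG [1, 16] changes one coefficient of the DDIM update to match this contraction. For centered Gaussian pairs with ordered, commuting covariances, Theorem 3 of [1] bounds the accumulated log-relative error independently of the horizon. In fixed dimension, the sampler therefore follows the guided law in total variation with $O(L)$ evaluations, although that law becomes arbitrarily thin.

We ask how far this guarantee can be improved. One question is whether it survives outside the centered Gaussian model. A second concerns the step count, which [1] notes must grow as the floor vanishes at a fixed maximum step. Can relative accuracy be obtained at floor-independent cost, as asymptotic preservation [15] requires?

Both answers depend on the location of the guided law, which symmetry fixes in the centered model. In general the law has normal width of order $\varepsilon^g$, and the scores displace it by a term of order $\varepsilon^2$. For $g\ge2$, a first-order error in this displacement eventually exceeds the width. Shifting the marginal mean is enough to make fitted CFG need polynomially many steps in $1/\varepsilon$ for every $g>2$ (Theorem 1).

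The best possible cost is set by the smoothness of the data. For the subspace model of Section 2, whose scores have Hölder order $\beta$, we determine it up to constants at every fixed $g>1$ (Theorem 2). When $g<\beta+2$, the sampler can subtract the displacement, contract once, and restore the displacement at the floor (Theorem 3). When $g\ge\beta+2$, the location depends on fine structure of the marginal across the horizon. Every sampler then needs a superlinear number of evaluations in $L$, even in one dimension and for a nearly Gaussian, strongly log-concave marginal (Theorem 4).

## 2 Location error under guidance

**Setup and notation.** Let $D_{\rm c},D_{\rm u}$ be the exact conditional and unconditional denoisers for observations $X_{\rm data}+\sigma Z$, $Z\sim\mathcal N(0,I)$. Fix $g=1+w>1$. The guided flow is

$$\sigma X'=X-gD_{\rm c}(X,\sigma)+wD_{\rm u}(X,\sigma),\qquad X(1)=x_0\sim\nu=\mathcal N(0,I_d).\tag{1}$$

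Write $T_\sigma x_0=X(\sigma)$, and let $\rho_\varepsilon=(T_\varepsilon)_\#\nu$ be the guided law at the floor. For a mesh $1=\sigma_0>\dots>\sigma_K=\varepsilon$, put $\lambda_n=-\log\sigma_n$ and $r_n=\sigma_{n+1}/\sigma_n=e^{-h_n}$. The update family of [1] is

$$x_{n+1}=D_{\rm c}+r_n(x_n-D_{\rm u})+s_n(D_{\rm u}-D_{\rm c}),\tag{2}$$

with both denoisers evaluated at $(x_n,\sigma_n)$. Its sign band is $0\le s_n\le r_n$, and fitted CFG takes $s_n=r_n^g$.

**Classes on a subspace.** Fix a proper subspace $E\subset\mathbb R^d$ of codimension $k$. Let $Q$ be the orthogonal projection onto $E$, and put $P=I-Q$. Fix $\beta\ge1$ and $R\ge2g+1$.

**Hypothesis 1** (Hölder pair on a subspace). The marginal has density proportional to $\phi_{\rm u}\,\mathcal N(\mu_{\rm u},\Sigma_{\rm u})$ on $\mathbb R^d$. The class has density proportional to $\phi_{\rm c}\,\mathcal N(\mu_{\rm c},\Sigma_{\rm c})$ on $E$, and is a point mass if $E=\{0\}$. For $j\in\{{\rm c},{\rm u}\}$,

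$$|\mu_j|\le R,\qquad R^{-1}I\preceq\Sigma_j\preceq RI,\qquad \phi_j\ge R^{-1},\qquad \|\phi_j\|_{C^{\beta+1}}\le R.$$

The norm bounds all derivatives through order $\lceil\beta\rceil$, and the Hölder seminorm of exponent $\beta+1-\lceil\beta\rceil$ of the highest ones. Neither ordering nor commutation is assumed. The directions in $E^\perp$ are the discriminative ones. Conditioning on observed coordinates, as in inpainting, produces this geometry after a translation.

**Relative accuracy.** One *evaluation* returns both denoisers at a chosen $x\in\mathbb R^d$ and $\sigma>0$. A *sampler* knows $d,E,g,\beta,R,\varepsilon$. It may randomize, choose evaluations adaptively and compute without restriction. For fixed $0<\delta<1$, it is *$\delta$-accurate* if its output $\hat x$ satisfies

$$d_{\rm TV}(\operatorname{Law}(\hat x),\rho_\varepsilon)\le\delta\quad\text{for every pair in Hypothesis 1}.\tag{3}$$

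The pathwise counterpart is the *backward error* $|T_\varepsilon^{-1}\hat x-x_0|$. Each accurate sampler constructed below also keeps this error at most $\delta$ with probability at least $1-\delta$.

Both quantities extend the criterion of [1]. On its centered model, $x_0\mapsto T_\varepsilon^{-1}\hat x$ is diagonal, and its entries are the ratios of fitted to exact contraction factors. In fixed dimension, either error is small exactly when the logarithms of these ratios are small.

**The flow near the class.** Let $\ell_{\rm u}(x,\sigma)$ be the score of the noised marginal. Let $\ell_{\rm c}(x,\sigma)\in E$ be the score of the class noised within $E$, evaluated at $Qx$. Tweedie's formula gives $D_{\rm u}=x+\sigma^2\ell_{\rm u}$ and $D_{\rm c}=Qx+\sigma^2\ell_{\rm c}$. With $F=g\ell_{\rm c}-w\ell_{\rm u}$ and $S_r=Q+r^gP$, the flow satisfies

$$\sigma X'=gPX-\sigma^2F(X,\sigma),\tag{4}$$

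$$X(\sigma)=S_{\sigma/a}X(a)+\int_\sigma^a S_{\sigma/\tau}\,\tau F(X(\tau),\tau)\,d\tau.\tag{5}$$

A fitted step is

$$x_{n+1}=S_{r_n}x_n+\sigma_n^2\big[(1-r_n^g)\ell_{\rm c}-(r_n-r_n^g)\ell_{\rm u}\big](x_n,\sigma_n).\tag{6}$$

It reproduces the first term of (5) exactly and the integral to first order.

**Theorem 1** (Cost of fitted CFG). *Under Hypothesis 1, fix $0<\delta<1$. As $\varepsilon\to0$, the least number of steps in a mesh on which fitted CFG is $\delta$-accurate is*

$$\Theta(\log L)\ \ (1<g<2),\qquad \Theta(L^2)\ \ (g=2),\qquad \Theta(\varepsilon^{2-g})\ \ (g>2).$$

*The lower bounds hold for the single pair with class $\mathcal N(0,Q)$ and marginal $\mathcal N(-v,(2g+1)I)$, where $v\perp E$ is a unit vector.*

*On this pair, let $g\ge2$, and fix any step ratio $r\in(0,1)$ and any band factor $s\in[0,r]$. The total-variation error of (2) then tends to one as $K\to\infty$.*

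The covariances of this pair commute and are ordered, so the contraction bound of [1] still applies to the linear part of fitted CFG. Its error lies in the mean. Measured in widths, a short step misplaces the mean by order $\sigma_n^{2-g}h_n^2$, and all these errors have the same sign (Appendix B).

## 3 Optimal evaluation counts

### 3.1 A smoothness threshold

Let $N_*(\varepsilon)$ be the least worst-case number of evaluations used by a $\delta$-accurate sampler.

**Theorem 2** (Optimal cost of relative accuracy). *Under Hypothesis 1, fix $0<\delta<1$. As $\varepsilon\to0$,*

$$N_*(\varepsilon)=\begin{cases}O(1),&g<\beta+2,\\ \Theta(L\log L),&g=\beta+2,\\ \Theta(L^2),&g>\beta+2.\end{cases}$$

*The constants depend only on $d,g,\beta,R,\delta$. The upper bounds are attained by deterministic maps of $x_0$ that use noise levels in $[\varepsilon,1]$.*

Table 1: **Evaluations needed for fixed total-variation error** under Hypothesis 1. For Lipschitz scores, $\beta=1$ and the second threshold is $g=3$.

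| Guidance scale | Fitted CFG, best mesh | Best sampler |
|---|---|---|
| $1<g<2$ | $\Theta(\log L)$ | $O(1)$ |
| $g=2$ | $\Theta(L^2)$ | $O(1)$ |
| $2<g<\beta+2$ | $\Theta(e^{(g-2)L})$ | $O(1)$ |
| $g=\beta+2$ | $\Theta(e^{(g-2)L})$ | $\Theta(L\log L)$ |
| $g>\beta+2$ | $\Theta(e^{(g-2)L})$ | $\Theta(L^2)$ |

The threshold can be read from (5). In units of the width $\varepsilon^g$, the normal displacement is $\int_\varepsilon^1\sigma^{1-g}PF\,d\sigma$. Near the class, $F$ is a polynomial in $(x,\sigma^2)$ plus a remainder of order $\sigma^\beta$. The polynomial has finitely many coefficients to estimate. The remainder contributes an integrable tail exactly when $g<\beta+2$.

### 3.2 Recentering the fitted step

For a vector polynomial $q(t)=\sum_jq_jt^j$, define

$$\mathcal Iq(\sigma)=\sum_j\Big[-\frac{\sigma^{2j+2}}{2j+2}Qq_j+\iota_j(\sigma)Pq_j\Big],\qquad 
\iota_j(\sigma)=\begin{cases}\dfrac{\sigma^{2j+2}}{g-2j-2},&2j+2\ne g,\\[2mm] -\sigma^g\log\sigma,&2j+2=g.\end{cases}\tag{7}$$

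This function solves (4) with $F$ replaced by $q(\sigma^2)$.

Put $m=\max\{1,\lfloor g/2\rfloor\}$. At a small noise level $a$, start from $q^{(0)}=0$. Let $q^{(l+1)}$ be the polynomial of degree less than $m$ with

$$q^{(l+1)}(i^2a^2)=F\big(Qx+\mathcal Iq^{(l)}(ia),\,ia\big),\qquad i=1,\dots,m.\tag{8}$$

The estimated displacement is $V_a(x)=\mathcal Iq^{(m+1)}(a)$. To remove it, iterate $y^{(l+1)}=x-V_a(y^{(l)})$ from $y^{(0)}=x$, and set $Y_a(x)=y^{(m+1)}$. The *recentered step* from $a$ to $\varepsilon$ is

$$U=(I+V_\varepsilon)\circ S_{\varepsilon/a}\circ Y_a.\tag{9}$$

It uses $m(m+1)(m+2)$ evaluations at every floor.

**Theorem 3** (Floor-independent terminal step). *Under Hypothesis 1, let $g<\beta+2$. There is $\theta>g-2$ such that, for each radius $B$, all sufficiently small $a$ and all $0<\varepsilon\le a$,*

$$\sup_{|x|\le B}|T_\varepsilon^{-1}UT_ax-x|\le Ca^{\theta+2-g}\log(1/a).\tag{10}$$

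*The map $U$ is a diffeomorphism, and $|\log\det DU-gk\log(\varepsilon/a)|\le Ca^2\log(1/a)$. Neither $C$ nor the smallness condition on $a$ depends on $\varepsilon$ or the pair.*

Fitted CFG down to a fixed level $a$, followed by (9), gives the first case of Theorem 2. For $g\ge\beta+2$ we instead use collocation on the blocks $[2^{-j-1},2^{-j}]$. The number of nodes per block is of order $\log j$ at the threshold and of order $j$ above it (Appendix C).

### 3.3 A lower bound for all samplers

**Theorem 4** (Superlinear cost in the horizon). *Let $g\ge\beta+2$ and $\alpha=\min\{g-\beta-2,1\}$. Suppose a sampler uses at most*

$$\frac{L\log L}{400}\ \text{ evaluations if }\alpha=0,\qquad \frac{\alpha L^2}{4800}\ \text{ evaluations if }\alpha>0.$$

*As $\varepsilon\to0$, its total-variation error is $1-o(1)$ on some pair in Hypothesis 1. The marginal of this pair is $\phi\,\mathcal N(0,I)$ with $\|\phi-1\|_{C^{\beta+1}}=o(1)$. The class is its conditional law given $PX_{\rm data}=0$.*

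We add a small odd perturbation $\psi$ to the marginal density of one normal coordinate. In units of the width, the guided law then moves by a multiple of $\int_0^\infty y^{-g}\psi(y)\,dy$. An evaluation reveals only integrals of $\psi$ against a Gaussian and its derivative. Locating the law therefore amounts to approximating $y^{-g}$ by such kernels across many scales.

A sum of few Gaussians has few sign changes, whatever their centers and widths. Comparing it with a reference sum whose error alternates in sign shows that a fixed fraction of the scales remains unresolved. A Gaussian prior on $\psi$ extends the conclusion to adaptive, randomized samplers (Appendix D).

## 4 Related work

The fitted coefficient and its discriminative-crossover analysis appear in [16]; [1] gives the stabilization band and relative accuracy on the whole centered commuting model. For unguided flows, [15] constructs floor-independent terminal maps, including higher-order ones, and measures absolute $W_2$ error. Map (9) follows this completion strategy but must resolve the shrinking width $\varepsilon^g$. Conjugating a simple step by near-identity maps is the classical idea of processing [3].

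Gaussian sampling with smoothed scores reduces to rational approximation [10, 2], and [2] proves optimality among oblivious score-span algorithms. The query lower bound of [14] concerns growth with dimension under inexact scores. Theorem 4 concerns the floor, and it applies to exact scores and unrestricted samplers in any fixed dimension. Collocation with Picard iteration was developed for sampling in [9] and applied to diffusions in [5, 2]. Hölder multiples of Gaussians are used in the statistical theory of CFG [4].

Lemma 4 adapts the heat-equation zero count of Kalai, Moitra and Valiant [7] to Gaussians with linear prefactors. Comparison with an alternating error is de la Vallée Poussin's argument; sign counts are also applied to approximation by Gaussians with arbitrary centers in [11]. The treatment of adaptive linear observations under a Gaussian prior is standard in information-based complexity [12].

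## 5 Discussion and limitations

Contraction matching determines the width of the guided law. Its location is a separate requirement, and under Hypothesis 1 this requirement sets the cost. Fitted CFG loses horizon-independent accuracy in law at $g=2$. Recentering restores it up to $g=\beta+2$, where every sampler with bounded cost per unit horizon fails.

The results are asymptotic in the floor. Unlike the bound in [1], our constants depend on dimension and on the covariance bounds. The samplers use exact denoisers, exact arithmetic and knowledge of $E$; curved classes are not treated. A law can be far in total variation while its samples have very small absolute error, so the theorems do not predict image quality. We report no experiments.

---

**Organization.** Appendix A contains the common estimates. Appendix B proves Theorem 1. Appendix C proves Theorem 3 and the upper bounds of Theorem 2. Appendix D proves Theorem 4, which supplies the lower bounds of Theorem 2. Constants $C,c>0$ may depend on $d,g,\beta,R,\delta$ and on the radius of the ball under consideration. They never depend on the floor or the pair.

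## A Score and flow estimates

**Lemma 1** (Score regularity). *Let $\ell$ be $\ell_{\rm c}$, $\ell_{\rm u}$ or $F$.*

*(a) For real $x$ and $0<\sigma\le1$, we have $|\ell|+|\partial_\sigma\ell|\le C(1+|x|)$ and $\|\nabla\ell\|\le C$. Each derivative of $\ell$ is bounded on compact subsets of $\mathbb R^d\times(0,1]$, uniformly over pairs.*

*(b) For real $|u|\le B$, the function $\ell$ extends holomorphically to the cone*

$$\Omega_u=\{(x,\sigma)\in\mathbb C^d\times\mathcal S:|x-u|<|\sigma|\},\qquad \mathcal S=\{0<|\sigma|<c,\ |\arg\sigma|<\pi/8\}.$$

*On this cone, $\|\nabla\ell\|\le C$ and $|\ell(x,\sigma)-\Pi_u(x,\sigma^2)|\le C|\sigma|^\beta$, where $\Pi_u$ is a real polynomial with bounded degree and coefficients.*

*Proof.* It suffices to treat one density $\phi\,\mathcal N(\mu,\Sigma)$ on $\mathbb R^n$. Put $t=\sigma^2$, $M=\Sigma(\Sigma+tI)^{-1}$ and $\bar\mu=\mu+M(x-\mu)$. Let $\mathcal K$ denote integration against $\mathcal N(\bar\mu,tM)$. The noised density is proportional to $\mathcal N(x;\mu,\Sigma+tI)\,\mathcal K\phi$, so

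$$\ell=-(\Sigma+tI)^{-1}(x-\mu)+M\,\frac{\mathcal K\nabla\phi}{\mathcal K\phi}.\tag{11}$$

For real arguments, $\mathcal Kf=\mathbb Ef(\bar\mu+\sigma M^{1/2}Z)$. Both $\phi$ and $\nabla\phi$ are bounded and Lipschitz, and $\mathcal K\phi\ge1/R$. This gives the first bounds in (a). Differentiating the kernel gives the rest.

On $\Omega_u$ with $c$ small, $|\bar\mu-u|\le2|\sigma|$. The precision matrix $t^{-1}I+\Sigma^{-1}$ has real part at least $|\sigma|^{-2}I/\sqrt2$. The kernel is therefore holomorphic in $(x,\sigma)$, and its modulus at $y$ is at most $C|\sigma|^{-n}\exp(-|y-u|^2/(4|\sigma|^2))$. Consequently $|f(y)|\le|y-u|^p$ implies $|\mathcal Kf|\le C_p|\sigma|^p$.

In particular, $\mathcal K\phi=\phi(u)+O(|\sigma|)$ stays away from zero. The identity $\nabla_x\mathcal Kf=M\mathcal K\nabla f$ then bounds $\nabla\ell$.

Replace $\phi$ and $\nabla\phi$ by their Taylor polynomials at $u$ of degree $\lceil\beta\rceil-1$. The remainders are $O(|y-u|^\beta)$, so (11) changes by $O(|\sigma|^\beta)$. Gaussian moments are polynomials in $\bar\mu$ and $tM$. The new expression is thus bounded and holomorphic in $(x,t)$ on a fixed polydisc about $(u,0)$. Take $\Pi_u$ to be its Taylor polynomial of degree $\lceil\beta\rceil$. □

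By (4), Lemma 1(a) and Gronwall's inequality,

$$|T_\sigma x|\le C(1+|x|),\qquad \operatorname{Lip}T_\sigma\le C,\qquad \operatorname{Lip}T_\sigma^{-1}\le C\sigma^{-g}.\tag{12}$$

Liouville's formula gives

$$\log\det DT_\sigma(x)=gk\log\sigma+J_\sigma(x),\qquad J_\sigma(x)=\int_\sigma^1\tau\operatorname{div}F(T_\tau x,\tau)\,d\tau.$$

The part of this integral below any level $a$ is $O(a^2)$, and the part above is Lipschitz on balls. Hence the functions $J_\sigma$ are equicontinuous on balls, uniformly in $\sigma$ and the pair.

**Lemma 2** (Completion in total variation). *For each $\delta$ there are $B,\eta>0$ with the following property. Let $\varepsilon\le a\le\eta$, and let $U$ be an injective $C^1$ map of $\mathbb R^d$ with*

$$\sup_{|x|\le B}|T_\varepsilon^{-1}UT_ax-x|\le\eta,\qquad \sup_x\big|\log|\det DU(x)|-gk\log(\varepsilon/a)\big|\le\eta.\tag{13}$$

*Then fitted CFG on $[a,1]$, followed by $U$, has total-variation error at most $\delta$. Its backward error is at most $\delta$ with probability at least $1-\delta$. The mesh on $[a,1]$ can be chosen independently of $\varepsilon$ and the pair.*

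*Proof.* Choose $B$ so that $\mathbb B=\{|x|<B-1\}$ has $\nu$-mass at least $1-\delta/2$, and take $\eta\le\delta/2$.

On $[a,1]$, fitted CFG is a consistent one-step method for a field with uniform local derivative bounds. Its endpoint map $\Psi$ therefore converges to $T_a$ in $C^1(\mathbb B)$ under refinement, uniformly over pairs. Each step differs from the identity by an $O(h_n)$-Lipschitz map, so $\Psi$ is injective on fine meshes.

Put $\Theta=T_\varepsilon^{-1}U\Psi$. On a sufficiently fine mesh and for $x\in\mathbb B$,

$$|\Theta x-x|\le2\eta,\qquad \big|\log|\det D\Theta(x)|\big|\le2\eta+|J_a(x)-J_\varepsilon(\Theta x)|.$$

The last term tends to zero with $\eta$, by equicontinuity and $|J_a-J_\varepsilon|\le Ca^2$. For small $\eta$, the change-of-variables formula thus gives $\Theta_\#(\nu|_{\mathbb B})\le e^{\delta/2}\nu$. The laws $\Theta_\#\nu$ and $\nu$ then share mass at least $e^{-\delta/2}(1-\delta/2)\ge1-\delta$. Push both forward by $T_\varepsilon$. □

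**Composing steps.** Suppose $U$ is composed of steps $U_n$ from $\sigma_n$ to $\sigma_{n+1}$. Let $e_n$ bound $|U_nT_{\sigma_n}x-T_{\sigma_{n+1}}x|$ for $|x|\le B+1$. By (12), successive pullbacks $T_{\sigma_n}^{-1}x_n$ differ by at most $C\sigma_{n+1}^{-g}e_n$ while they remain in that ball. Hence

$$\sup_{|x|\le B}|T_\varepsilon^{-1}UT_ax-x|\le C\sum_n\sigma_{n+1}^{-g}e_n\tag{14}$$

whenever the right side is at most one.

Suppose also that $S_{r_n}^{-1}U_n-I$ is $\kappa_n$-Lipschitz, with $\kappa_n\le1/2$. Then $U$ is injective, and the second quantity in (13) is at most $2d\sum_n\kappa_n$.

## B Proof of Theorem 1

### B.1 Lower bounds

Put $b=2g+1$, $\xi=\langle v,X\rangle$ and $\vartheta=\sigma^2/(b+\sigma^2)\le1/(2g+2)$. This coordinate decouples. In the time $\lambda=-\log\sigma$,

$$\dot\xi=-g\xi+w\vartheta(\xi+1).$$

Set $z=\xi/\sigma^g$ and $y=\sigma^{-w}$. Then

$$\frac{dz}{dy}=f(z,\sigma):=\frac{\sigma(\sigma^gz+1)}{b+\sigma^2},$$

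and (6) becomes the Euler step $z_{n+1}=z_n+(y_{n+1}-y_n)f(z_n,\sigma_n)$. Both endpoint maps are affine. Their laws are Gaussian, with means given by the trajectories started at zero.

Let $\bar f(\lambda)$ be $f$ along the exact mean trajectory. There $\xi\ge0$, so

$$\bar f\ge\frac{\sigma}{b+1},\qquad \frac{d\log\bar f}{d\lambda}=-1+2\vartheta+\frac{\dot\xi}{\xi+1}\le-1+(g+1)\vartheta\le-\frac12.$$

Let $\Delta_n$ be the fitted mean of $z$ minus the exact mean. Since $f$ increases in $z$, induction gives $\Delta_n\ge0$ and

$$\Delta_{n+1}\ge\Delta_n+\int_{\lambda_n}^{\lambda_{n+1}}\big[\bar f(\lambda_n)-\bar f(\lambda)\big]we^{w\lambda}\,d\lambda.$$

Summing these inequalities,

$$\Delta_K\ge\frac{w}{b+1}\sum_ne^{(w-1)\lambda_n}\int_0^{h_n}e^{wt}(1-e^{-t/2})\,dt.\tag{15}$$

The exact standard deviation of $z$ is $((b+1)/(b+\varepsilon^2))^{w/2}\in[1,C]$. Suppose $\Delta_K\to\infty$, and consider the interval of radius $\sqrt{\Delta_K}$ about the exact mean. Its exact mass tends to one. Its fitted mass tends to zero, because every Gaussian density is at most $1/t$ at distance $t$ from its mean. Thus $\delta$-accuracy forces $\Delta_K\le C$.

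**The case $w\ge1$.** Let $t(\lambda)$ be the distance from $\lambda$ to the preceding node. Since $e^t(1-e^{-t/2})\ge t/2$, (15) gives

$$\Delta_K\ge c\int_0^Le^{(w-1)\lambda}\,t(\lambda)\,d\lambda.$$

By Cauchy–Schwarz, the integral of $t(\lambda)$ over an interval of length $l$ is at least $l^2/(2K)$. The intervals $[0,L]$ and $[L-1,L]$ give

$$\Delta_K\ge cL^2/K,\qquad \Delta_K\ge ce^{(w-1)L}/K.\tag{16}$$

These prove the lower bounds for $g=2$ and $g>2$.

**The case $w<1$.** If $h_n\ge2$, the corresponding term of (15) is at least $ce^{w\lambda_{n+1}-\lambda_n}$. Every step therefore satisfies $\lambda_{n+1}\le\lambda_n/w+C$. Hence $L\le Cw^{-K}$, and $K\ge c\log L$ for large $L$.

**Fixed band factors.** For $s=r^g$, we have $K=L/h$, and (16) gives $\Delta_K\to\infty$. Otherwise the numerical standard deviation of $z$ is $\prod_n\big([s+(r-s)\vartheta_n]/r^g\big)$. Its factors tend to $s/r^g\ne1$, so the product tends to zero or infinity. In each case the total-variation error tends to one.

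### B.2 Upper bounds

We verify (13) below a small level $a$. Since $\ell_{\rm c}\in E$, (6) gives $\kappa_n\le C\sigma_n^2(r_n^{-w}-1)$.

**The case $g\ge2$.** Take $h_n\le1$, so that $\sum_n\kappa_n\le Ca^2$. By Lemma 1(a), the forcing terms of (5) and (6) both equal $\sigma_n^2h_nF(x_n,\sigma_n)+O(\sigma_n^2h_n^2)$. The bound (14) is therefore $C\sum_n\sigma_n^{2-g}h_n^2$.

For $g=2$, use $\lceil AL^2\rceil$ equal log steps. For $g>2$, use $\lceil Ae^{(g-2)(L+j)/2}\rceil$ equal steps on the part of the horizon in $[j,j+1]$. In both cases the bound is at most $C/A$. A large fixed $A$ gives (13) with the stated step count.

**The case $g<2$.** The variable $y=S_\sigma^{-1}X$ satisfies $y'=-\sigma S_\sigma^{-1}F(S_\sigma y,\sigma)$. This field has size at most $C\sigma^{-w}(1+|y|)$ and Lipschitz constant at most $C\sigma^{-w}$. Since $w<1$, the map $T_\sigma^{-1}S_\sigma$ is uniformly Lipschitz, and the exact flow changes $y$ by $O(a^{1-w})$ below $a$.

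By (6), a fitted step of any length changes $y$ by at most $C\sigma_n\sigma_{n+1}^{-w}(1+|y|)$. Fix $1<p<1/w$ and take $\sigma_{n+1}=\max\{\sigma_n^p,\varepsilon\}$. This uses $O(\log L)$ steps, and

$$\sum_n\sigma_n\sigma_{n+1}^{-w}\le\sum_{n\ge0}a^{(1-pw)p^n}\longrightarrow0\qquad(a\to0).$$

The same sum bounds $\sum_n\kappa_n$ up to a constant. Thus (13) holds for small $a$. □

## C Upper bounds for general samplers

### C.1 Center curves

**Lemma 3** (Center curve). *Let $0<\theta\le\beta$, $\theta<g$ and $m=\lceil\theta/2\rceil$. For each $u\in E$ in a fixed ball, there is a real polynomial $q_u$ of degree less than $m$, with bounded coefficients, such that $c_u=u+\mathcal Iq_u$ satisfies*

$$F(c_u(\sigma),\sigma)=q_u(\sigma^2)+O(|\sigma|^\theta)\tag{17}$$

*on a sector $\mathcal S$ of sufficiently small fixed radius.*

*Every trajectory with $|x_0|\le B$ has a bounded limit $u\in E$ and extends holomorphically to such a sector, with values in $\Omega_u$. There $X-c_u=O(|\sigma|^\theta)$. If $\theta>g-2$, then $X-c_u=O(|\sigma|^g)$.*

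*Proof.* Write $t=\sigma^2$, and let $\Pi_u$ be the polynomial of Lemma 1 for $F$. For $j\le m-2$ we have $2j+2<\theta<g$, so $\mathcal I(q_jt^j)$ is a multiple of $t^{j+1}$. We may therefore define $q_0,\dots,q_{m-1}$ recursively, taking $q_j$ to be the coefficient of $t^j$ in

$$\Pi_u\Big(u+\mathcal I\Big(\sum_{i<j}q_it^i\Big),\,t\Big).$$

The last term $\mathcal I(q_{m-1}t^{m-1})$ is $O(|\sigma|^{2m})$ or $O(|\sigma|^g|\log\sigma|)$. In either case it is $O(|\sigma|^\theta)$. Hence $\Pi_u(c_u,t)=q_u(t)+O(|\sigma|^\theta)$. Since $c_u-u=o(|\sigma|)$, the curve lies in $\Omega_u$, and Lemma 1(b) gives (17).

Along a real trajectory, $F$ is bounded by (12). Thus (5) gives a limit $u\in E$ with $X-u=O(\sigma^p)$, for any fixed $1<p<\min\{g,2\}$. Continue (4) along the arcs $|\sigma|=\text{const}$. While the solution lies in $\Omega_u$, the forcing is $O(|\sigma|^2)$, and Gronwall's inequality gives $|X-u|\le C|\sigma|^p$. For small $|\sigma|$ this is below $|\sigma|/2$. The solution therefore stays in the cone and extends to the sector.

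The difference $e=X-c_u$ satisfies $Qe\to0$ and

$$\sigma e'=gPe+O\big(|\sigma|^2|e|+|\sigma|^{2+\theta}\big).$$

Suppose $e=O(|\sigma|^p)$ with $0\le p\le\theta$. Integrate $Qe$ from zero, and $\sigma^{-g}Pe$ from a fixed positive level, first along the real axis and then along an arc. This gives

$$|e(\sigma)|\le C|\sigma|^{p+2}+C|\sigma|^g\Big(1+\int_{|\sigma|}^1\tau^{p+1-g}\,d\tau\Big).\tag{18}$$

Since $\theta<g$, the exponent improves to $\min\{p+2,\theta\}$. Starting from $p=0$, it reaches $\theta$ in $m$ rounds. If $\theta+2>g$, one more use of (18) gives $e=O(|\sigma|^g)$. □

### C.2 Proof of Theorem 3

Choose $\theta$ slightly above $\max\{g-2,0\}$. Then $\theta\le\beta$, $\theta<g$, and $\lceil\theta/2\rceil$ equals the $m$ of Section 3.2. Put $\kappa(a)=a^2\log(1/a)$.

**The displacement estimate.** For $\deg q<m$, define $\|q\|_a=\max_{1\le i\le m}|q(i^2a^2)|$. Scaling gives $|q_j|\le Ca^{-2j}\|q\|_a$, so

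$$\max_i|\mathcal Iq(ia)|\le C\kappa(a)\|q\|_a.$$

Iteration (8) is therefore a contraction with factor $C\kappa(a)$, and its iterates are uniformly Lipschitz in $x$. It follows that $V_a$ and $Y_a-I$ are $C\kappa(a)$-Lipschitz. The same holds at level $\varepsilon$, and $\kappa(\varepsilon)\le\kappa(a)$ for small $a$. This proves the diffeomorphism and determinant claims.

By (17), $q_u$ is a fixed point of (8) up to $O(a^\theta)$. Also $\kappa(a)^{m+1}\le Ca^\theta$. For bounded $u\in E$ and bounded $x$, the two fixed-point iterations therefore give

$$|u+V_a(u)-c_u(a)|\le C\kappa(a)a^\theta,\qquad |(I+V_a)Y_ax-x|\le C\kappa(a)^{m+2}\le C\kappa(a)a^\theta.\tag{19}$$

Both bounds are $O(a^g)$.

**The normal amplitude is bounded.** Let $x=T_ax_0$ with $|x_0|\le B$, and let $u_*$ be the limit of this trajectory. Write $Y_ax=u+a^gz$, with $u\in E$ and $z\perp E$. Lemma 3 and (19) give

$$|(I+V_a)Y_ax-(I+V_a)u_*|\le Ca^g.$$

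The inverse of $I+V_a$ is $2$-Lipschitz. Hence $|Y_ax-u_*|\le Ca^g$, so $u$ and $z$ are bounded.

**The backward error.** Put $\bar X(\sigma)=c_u(\sigma)+\sigma^gz$. Since $V_\varepsilon$ depends only on the tangential component, $Ux=u+V_\varepsilon(u)+\varepsilon^gz$. Applying (19) at both levels,

$$|\bar X(a)-x|\le C\kappa(a)a^\theta,\qquad |\bar X(\varepsilon)-Ux|\le C\kappa(\varepsilon)\varepsilon^\theta.\tag{20}$$

By (17) and $\theta<g$, the defect of $\bar X$ in (4) is

$$\sigma\bar X'-gP\bar X+\sigma^2F(\bar X,\sigma)=\sigma^2\big[F(\bar X,\sigma)-q_u(\sigma^2)\big]=O(\sigma^{2+\theta}).$$

With (12), this gives $\big|\frac{d}{d\sigma}T_\sigma^{-1}\bar X(\sigma)\big|\le C\sigma^{1+\theta-g}$. The integral over $[\varepsilon,a]$ is at most $Ca^{\theta+2-g}$. By (12), the two errors in (20) add at most $Ca^{\theta+2-g}\log(1/a)$. This proves (10). □

For a small fixed $a$, Theorem 3 implies (13). Lemma 2 then gives the first case of Theorem 2.

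### C.3 Collocation at and above the threshold

Let $g\ge\beta+2$, and apply Lemma 3 with $\theta=\beta$. Along every trajectory with $|x_0|\le B+1$,

$$G(\sigma):=F(X(\sigma),\sigma)=q_u(\sigma^2)+O(|\sigma|^\beta)\quad\text{on }\mathcal S.$$

Consider the block with upper endpoint $a_j=2^{-j}$ and lower endpoint $\max\{a_j/2,\varepsilon\}$. Let $I_n$ be interpolation at $n$ Chebyshev points of the block. We use two standard facts [13, Theorems 15.2 and 8.2]. The sup-norm operator norm of $I_n$ is $O(\log n)$. A function that is holomorphic and bounded by one in a Bernstein ellipse of fixed parameter has interpolation error $O(e^{-cn})$.

For large $j$, such an ellipse lies in $\mathcal S\cap\{|\sigma|\le2a_j\}$. Moreover, $I_n$ reproduces $q_u(\sigma^2)$ once $n>\beta+1$. Thus $\|I_nG-G\|_\infty\le Ca_j^\beta e^{-cn}$.

Given the state $x$ at $a_j$, start from $G^{(0)}=0$ and iterate

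$$X^{(l)}(\sigma)=S_{\sigma/a_j}x+\int_\sigma^{a_j}S_{\sigma/\tau}\,\tau G^{(l)}(\tau)\,d\tau,\qquad G^{(l+1)}=I_n\big[F(X^{(l)}(\cdot),\cdot)\big].$$

The block map returns $X^{(\lceil g\rceil)}$ at the lower endpoint and uses $\lceil g\rceil n$ evaluations. For $x=X(a_j)$, (5) gives

$$\|X^{(l)}-X\|_\infty\le a_j^2\|G^{(l)}-G\|_\infty,$$

$$\|G^{(l+1)}-G\|_\infty\le Cna_j^2\|G^{(l)}-G\|_\infty+Ca_j^\beta e^{-cn}.$$

Take $n=n_j=\lceil A\log j\rceil$ if $g=\beta+2$, and $n_j=\lceil Aj\rceil$ otherwise. For large $j$, we have $Cn_ja_j^2\le a_j$. The block then contributes at most

$$C\big(4^{-j}+2^{j(g-\beta-2)}e^{-cn_j}\big)\le Cj^{-2}$$

to (14), provided $A$ is a sufficiently large constant. Differentiating the iteration in $x$ gives $\kappa_j\le Cn_ja_j^2$.

Both series converge, so (13) holds with $a=2^{-j_0}$ for a large fixed $j_0$. There are $O(L)$ blocks. The total cost is $O(L\log L)$ at the threshold and $O(L^2)$ above it. □

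## D Proof of Theorem 4

### D.1 Sign changes of Gaussian sums

Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. Write $\operatorname{sc}(f)$ for the supremum of the number of strict sign alternations of $f$ along finite increasing sequences. This count is lower semicontinuous under pointwise convergence. We use the classical variation-diminishing property [8]: $\operatorname{sc}(f*\gamma_\sigma)\le\operatorname{sc}(f)$ for bounded, piecewise continuous $f$.

**Lemma 4** (Two sign changes per kernel). *A sum $f$ of $n$ functions of the form $(a_j\gamma_{\sigma_j}+b_j\gamma_{\sigma_j}')(\cdot-x_j)$ satisfies $\operatorname{sc}(f)\le2n$.*

*Proof.* We use induction, starting from $n=0$. By lower semicontinuity, it suffices to treat a dense set of parameters. We may thus assume that $\sigma_n$ is strictly the smallest width. Then

$$f=G*\gamma_{\sigma_n}+(a_n\gamma_{\sigma_n}+b_n\gamma'_{\sigma_n})(\cdot-x_n),$$

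where $G$ is a sum of $n-1$ functions of the same form. If $G\equiv0$, then $\operatorname{sc}(f)\le1$. Otherwise $G$ is analytic, and after perturbing $x_n$ we may assume $G(x_n)\ne0$.

Define $G_t$ by replacing $G$ on $[x_n-t,x_n)$ and $[x_n,x_n+t]$ with the constants $a_n/(2t)+b_n/t^2$ and $a_n/(2t)-b_n/t^2$, respectively. For small $t$, this inserts two values between equal signs. Hence $\operatorname{sc}(G_t)\le\operatorname{sc}(G)+2\le2n$.

The inserted part has mass $a_n$ and first moment $-b_n$ about $x_n$. Taylor's formula gives $G_t*\gamma_{\sigma_n}\to f$ pointwise as $t\to0$. Variation diminution and lower semicontinuity finish the proof. □

### D.2 An alternating reference sum

Set

$$\frac1h=\begin{cases}(\log L)/20,&\alpha=0,\\ \alpha L/240,&\alpha>0.\end{cases}\tag{21}$$

The budget in Theorem 4 is then $N\le L/(20h)$. Moreover, $h\to0$, and $6/h\le L/40$ for large $L$.

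Put $W(y)=y^{-g}$ for $y>0$, and $\omega(t)=\exp((g+1)t-e^{2t}/2)$. Its Fourier transform is

$$\hat\omega(\xi)=\tfrac12\,2^{(g+1-i\xi)/2}\,\Gamma\big((g+1-i\xi)/2\big).$$

Stirling's formula gives $|\hat\omega(\xi)|\asymp|\xi|^{g/2}e^{-\pi|\xi|/4}$ for $|\xi|\ge1$. By Poisson summation, uniformly in $t$,

$$\frac{h}{\hat\omega(0)}\sum_{j\in\mathbb Z}\omega(jh-t)=1+A_h\Big[\cos\frac{2\pi(t-t_*)}{h}+o(1)\Big]$$

for some phase $t_*$. Here $A_h=2|\hat\omega(2\pi/h)|/\hat\omega(0)\ge2e^{-5/h}$ for small $h$, because $\pi^2/2<5$.

Define

$$\Xi(y)=\frac{h\,y^{-g}}{\hat\omega(0)}\sum_{j:\ 9L/40\le jh\le21L/40}\omega(jh+\log y).$$

Each term is a multiple of $\gamma'_{e^{-jh}}(y)$. Thus $\Xi$ extends to an odd sum of $M\le0.3L/h+1$ kernels of the type in Lemma 4.

For $t=-\log y\in[L/4,L/2]$, the omitted terms have $|jh-t|\ge L/40\ge6/h$. Since $\omega(t)\le Ce^{-|t|}$, their total contribution is $O(e^{-6/h})=o(A_h)$. On this range,

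$$\frac{\Xi(y)}{W(y)}-1=A_h\Big[\cos\frac{2\pi(t-t_*)}{h}+o(1)\Big].\tag{22}$$

Let $t_1<\dots<t_n$ be the extrema of this cosine in $[L/4+h,L/2-h]$. They have spacing $h/2$, and $n\ge L/(2h)-5$. Fix a smooth $\chi\ge0$ supported in $(-1/8,1/8)$ with integral one. Put $J=\lceil\beta\rceil+1$, $\tau=h^J/(\log L)^2$, and

$$\psi_i(y)=\tau\operatorname{sgn}(y)\,|y|^{g-1-\alpha}\,\chi\Big(\frac{-\log|y|-t_i}{h}\Big).$$

These functions have disjoint supports in $\sqrt\varepsilon\le|y|\le1$. With $\langle f,\psi\rangle=\int_0^\infty f\psi$,

$$\langle W,\psi_i\rangle=\tau\int e^{\alpha t}\chi\big((t-t_i)/h\big)\,dt\ge\tau he^{\alpha L/4}.\tag{23}$$

**Lemma 5** (Unresolved scales). *For large $L$, every odd sum $H$ of at most $2N$ kernels of the type in Lemma 4 satisfies*

$$\sum_{i=1}^n\langle W-H,\psi_i\rangle^2\ge\Lambda^2:=\frac{L}{30h}\,\tau^2h^2e^{\alpha L/2-10/h}.$$

*Moreover, $\Lambda\to\infty$.*

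*Proof.* The cosine in (22) has modulus at least $1/\sqrt2$ on each support. The numbers $\langle\Xi-W,\psi_i\rangle$ therefore alternate in sign, with modulus at least $e^{-5/h}\langle W,\psi_i\rangle$.

Call $i$ *missed* if $|\langle W-H,\psi_i\rangle|\ge e^{-5/h}\langle W,\psi_i\rangle$. If $i$ is not missed, then $\langle\Xi-H,\psi_i\rangle$ has the strict sign of $\langle\Xi-W,\psi_i\rangle$. Since $\psi_i\ge0$ on $(0,\infty)$, the function $\Xi-H$ takes that sign somewhere on the positive support of $\psi_i$.

If $n'$ indices are missed, it follows that $\Xi-H$ has at least $n-1-2n'$ sign changes on $(0,\infty)$. This function is odd, so Lemma 4 allows at most $M+2N$ there. Hence

$$2n'\ge(0.5-0.3-0.1)L/h-7,$$

and $n'\ge L/(30h)$ for large $L$. Together with (23), this proves the bound.

If $\alpha>0$, then $\Lambda^2$ grows exponentially in $L$ by (21). If $\alpha=0$, it is at least $cL^{1/2}(\log L)^{-C}$. □

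### D.3 The hard pairs and their locations

Let $\zeta\sim\mathcal N(0,I_n)$ and $\psi=\sum_i\zeta_i\psi_i$. Call $\zeta$ *admissible* if $\max_i|\zeta_i|\le\log L$. Since $n\le L^2$, this event has probability tending to one. For admissible $\zeta$ and $0\le l\le J$,

$$|\psi^{(l)}(y)|\le\frac{C}{\log L}|y|^{g-1-\alpha-l}\le\frac{C}{\log L}|y|^{\beta+1-l},\qquad 0<|y|\le1.\tag{24}$$

This gives $\|\psi\|_{C^{\beta+1}}=O(1/\log L)$. For the Hölder seminorm, use $l=J$ when $|y-y'|\le|y|/2$, and $l=J-1$ otherwise.

Because $\psi$ is odd, $p=\gamma_1+\psi$ is a probability density for large $L$, and $p/\gamma_1=1+o(1)$ in $C^{\beta+1}$. Give the marginal the density $p$ along a unit vector $v\perp E$, with independent standard Gaussian coordinates in the other directions. Its conditional law given $PX_{\rm data}=0$ is $\mathcal N(0,Q)$, which we take as the class. This pair satisfies Hypothesis 1.

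Only the $v$ coordinate depends on $\zeta$, and it decouples. Write $\xi_0=\langle v,x_0\rangle$ and $z(\sigma)=\sigma^{-g}\langle v,X(\sigma)\rangle$.

**Lemma 6** (Location functional). *There is $c_g>0$ such that, for admissible $\zeta$,*

$$|z(\varepsilon)-\mathcal A|\le C(1+|\xi_0|),\qquad \mathcal A:=-c_g\langle W,\psi\rangle.$$

*Proof.* Put $\psi_\sigma=\psi*\gamma_\sigma$, and let $\ell$ be the score of $p*\gamma_\sigma$. Equation (4) gives

$$z(\sigma)=\xi_0-w\int_\sigma^1t^{1-g}\,\ell(t^gz(t),t)\,dt.\tag{25}$$

By Lemma 1, $\ell(x,\sigma)=\ell(0,\sigma)+O(|x|)$. Oddness gives $\psi_\sigma(0)=0$, so

$$\ell(0,\sigma)=\sqrt{2\pi(1+\sigma^2)}\,\psi_\sigma'(0),\qquad \psi_\sigma'(0)=\int\psi(y)\frac{y}{\sigma^2}\gamma_\sigma(y)\,dy=O(\sigma^{g-2-\alpha}),$$

where the last estimate uses (24).

Since $\alpha\le1$, Gronwall's inequality in (25) gives $|z(\sigma)|\le C(|\xi_0|+1/\sigma)$. Replacing $\ell(t^gz,t)$ by $\ell(0,t)$ therefore costs at most $C\int_0^1t|z(t)|\,dt\le C(1+|\xi_0|)$. Replacing $\sqrt{1+t^2}$ by one costs at most $C\int_0^1t^{1-\alpha}\,dt$. Thus

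$$z(\varepsilon)=-w\sqrt{2\pi}\int_\varepsilon^1\sigma^{1-g}\psi_\sigma'(0)\,d\sigma+O(1+|\xi_0|).$$

The support of $\psi$ gives $|\psi_\sigma'(0)|\le C\sigma^{-3}$ for $\sigma>1$, and $|\psi_\sigma'(0)|\le C\sigma^{-3}e^{-1/(2\sigma)}$ for $\sigma<\varepsilon$. Extending the integral to $(0,\infty)$ therefore costs $O(1)$.

Finally, scaling shows that $\int_0^\infty\sigma^{-1-g}y\gamma_\sigma(y)\,d\sigma$ is a positive multiple of $\operatorname{sgn}(y)|y|^{-g}$. Fubini's theorem completes the proof. □

### D.4 Adaptive evaluations

Strengthen the oracle so that an evaluation with $v$ coordinate $x$ reveals both $\psi_\sigma(x)$ and $\psi_\sigma'(x)$. These numbers determine the denoisers, since $p*\gamma_\sigma=\gamma_{\sqrt{1+\sigma^2}}+\psi_\sigma$. For inadmissible $\zeta$, use the same formulas with a default value where they are undefined, and stop the sampler after $N$ evaluations. The output is then defined for every $\zeta$.

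The two revealed numbers are the pairings of $\psi$ with the functions

$$\gamma_\sigma(x-y)-\gamma_\sigma(x+y),\qquad \gamma_\sigma'(x-y)-\gamma_\sigma'(x+y).$$

Any linear combination of these functions over the $N$ evaluations is an odd sum of at most $2N$ kernels of the type in Lemma 4.

Condition on the sampler's own randomness. Each observation is then a linear functional of $\zeta$ determined by the earlier observations. By induction, $\zeta$ is Gaussian given the transcript, and its covariance is the orthogonal projection onto the complement of the observed directions. Hence $\mathcal A$ is conditionally Gaussian. By Lemma 5, its conditional variance is

$$c_g^2\min_H\sum_i\langle W-H,\psi_i\rangle^2\ge c_g^2\Lambda^2,$$

where $H$ ranges over the span of the observed kernels.

The output coordinate $\hat z=\varepsilon^{-g}\langle v,\hat x\rangle$ is determined by the transcript and the sampler's randomness. Therefore

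$$\Pr\big(|\hat z-\mathcal A|\le\sqrt\Lambda\big)\le C/\sqrt\Lambda.$$

Admissible vectors have probability at least $1/2$. For some admissible $\zeta$, the same bound thus holds with $2C$, over the sampler's randomness alone.

For this pair, Lemma 6 shows that $\rho_\varepsilon$ gives mass $1-o(1)$ to the slab

$$\big\{x:\ |\varepsilon^{-g}\langle v,x\rangle-\mathcal A|\le\sqrt\Lambda\big\}.$$

The sampler gives it mass $o(1)$. The total-variation error is therefore $1-o(1)$. □
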